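# Sharp Limits on Data Driven Error Bounds for Closed Loop Identification

Claude

*Autonomous unpublished manuscript*

***Abstract*—A guarantee for a model of selected order requires a bound on the dynamics that were left out. This paper determines how far that bound can be read from data, rather than assumed, when the input is generated by feedback. We consider a single input plant with $n$ impulse response coefficients, white Gaussian noise of known variance $\sigma^2$, and $T$ samples of average input power at most $\rho^2$. We take $n$ odd and large, and $T\ge Cn^2$. For a fixed, well conditioned input, the smallest squared $\ell_2$ error that can be certified is known to be of order $\sqrt n$, in units of $\sigma^2/(\rho^2T)$. We construct a deterministic feedback law, well conditioned on every trajectory, for which it is of order $n$. Under this law, validating an exact model is as hard as estimating all $n$ coefficients, even when the law is known. Conversely, feedback designed by the experimenter selects an order and certifies its error at the oracle rate plus $\log n$. No causal experiment improves on $\log n$, and the best randomized open loop experiment achieves $\log^2 n$.**

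***Index Terms*—Closed Loop System Identification, Model Selection, Model Validation, Honest Confidence Sets**

## I. Introduction

An identified impulse response is most useful when it comes with a bound on its error. Part of the error is caused by noise and part by the coefficients that the model omits. Concentration inequalities control the first part. The second must be either assumed small or measured.

In open loop it can be measured. Beheshti and Dahleh [2] use the $\chi^2$ distribution of the residuals to bound the error of each candidate order and then compare orders. Jones and Dahleh [1] seek a criterion of this kind for inputs that depend almost arbitrarily on past outputs. They control the noise with the martingale inequality of [3], but take the truncation error from a prior bound on the coefficients. They argue, from the bias of least squares in an example, that general feedback makes some prior knowledge necessary. This leaves open whether a better procedure could recover the missing information from sufficiently rich closed loop data.

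Quantifying unmodeled dynamics is an old problem. It has been approached through stochastic embedding [4], residual tests [5], and finite sample confidence regions that tolerate undermodeling [6]. For fixed regressors the limits are known from the theory of honest confidence balls [7], [8]. In dimension $n$ one can certify a squared error about $\sqrt n$ times smaller than that of the full least squares fit, and no smaller. For the $\mathcal H_\infty$ norm there is essentially no such gain, even with actively chosen inputs [9]. Finite sample analyses of closed loop identification, such as [10], [11], assume a decay rate or a correct model structure.

For general adaptive regression, it is shown in [12]–[14] that a single coordinate or linear functional can be much harder to estimate than the Gram matrix suggests. From these works we borrow the idea of using one direction of the regressor to cancel what has been learned about the others. Their constructions choose the entire regressor at each step. A single input plant allows only one new number per step, because the rest of its regressor is a shift of the previous one.

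Our main result is that one input is nevertheless enough to destroy the $\sqrt n$ gain, even with a Gram matrix of bounded condition number. The controller places sinusoids at the zeros of its current estimate of the model error. These zeros move enough to excite every direction, while the residual stays almost indistinguishable from white noise. Thus the open loop guarantees cannot be extended to general feedback under persistence of excitation alone, and a worst case bound computed from the prior cannot in general be improved by more than a constant factor.

We then show that feedback has the opposite effect when the experimenter designs it. Combining precision sampling [15] with median elimination [16] reduces the cost of certification to $\log n$. We prove a matching lower bound for all causal inputs, and show that open loop inputs lose exactly one more logarithm.

Section II fixes notation. Section III formulates the problem and proves the impossibility result. Section IV treats designed feedback, its optimality, and infinite impulse responses. Section V concludes.

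## II. Notation and Preliminaries

The plant starts at rest and obeys

$$y_t=(g*u)_t+e_t=\sum_{i\ge1}g_iu_{t-i}+e_t,\qquad 1\le t\le T.$$

The $e_t$ are independent $N(0,\sigma^2)$ variables, and $\sigma$ is known. An *experiment* chooses $u_t$ from $y_1,\dots,y_t$ and an independent random seed, subject to $\sum_tu_t^2\le\rho^2T$ on every trajectory. It is *open loop* if $u$ depends only on the seed. Put

$$\nu=\frac{\sigma^2}{\rho^2T}.$$

We identify $\mathbb R^n$ with the responses supported on lags $1,\dots,n$, and write $\|\cdot\|$ for the $\ell_2$ norm or the induced matrix norm. The Gram matrix $V_t$ is defined on $\mathbb R^n$ by $g^\top V_tg=\sum_{s\le t}(g*u)_s^2$.

A level $\delta\in(0,1/4)$ is fixed throughout. Positive constants $c,C$ depend at most on $\delta$ unless stated otherwise, and may change between occurrences. KL and TV denote relative entropy and total variation.

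Let $n=2L+1$ with $L\ge4$, and let $j=\sqrt{-1}$. For $g\in\mathbb R^n$ we use the centered frequency response

$$\hat g(\omega)=\sum_{i=1}^ng_ie^{-j(i-L-1)\omega}.$$

Both lower bounds use the following filters. Let $d=\lfloor (L-1)/2\rfloor\ge L/4$, and let

$$F(\omega)=\sum_{|m|<L}\frac{L-|m|}{L^2}e^{jm\omega}\ge0$$

be the normalized Fejér kernel. For $\theta\in\mathbb R^d$ define $b_\theta\in\mathbb R^n$ by

$$\hat b_\theta=\sum_{k=1}^d\theta_k\phi_k,\qquad \phi_k(\omega)=F\Big(\omega-\frac{2\pi k}L\Big)+F\Big(\omega+\frac{2\pi k}L\Big).$$

The function $\hat b_\theta$ is real and even, and the first and last coefficients of $b_\theta$ vanish. Moreover,

$$\phi_k\ge0,\qquad\sum_k\phi_k\le1,\qquad \frac{\|\theta\|^2}L\le\|b_\theta\|^2\le\frac{2\|\theta\|^2}L.\tag{1}$$

The second property holds because the $L$ translates of $F$ sum to one. For the third, put $\Theta_m=2\sum_k\theta_k\cos(2\pi km/L)$. Then $\sum_{m=0}^{L-1}\Theta_m^2=2L\|\theta\|^2$, while

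$$\|b_\theta\|^2=L^{-2}\sum_{m=0}^{L-1}\big[(1-m/L)^2+(m/L)^2\big]\Theta_m^2 .$$

We also use three classical inequalities.

*Montgomery–Vaughan [17].* If the frequencies $\omega_k$ are separated by at least $s$ modulo $2\pi$, then for any interval $I$ of integers,

$$\Big|\sum_{t\in I}\Big|\sum_ka_ke^{j\omega_kt}\Big|^2-|I|\sum_k|a_k|^2\Big|\le\frac{2\pi}s\sum_k|a_k|^2.\tag{2}$$

*Brascamp–Lieb [18].* A probability density proportional to $e^{-\|\theta\|^2/2}$ times a log-concave function has covariance at most $I$.

*Carleson–Hunt [19].* With $U_t(\omega)=\sum_{s\le t}u_se^{-js\omega}$ and an absolute constant $C$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\max_t|U_t(\omega)|^2\,d\omega\le C\sum_tu_t^2.\tag{3}$$

## III. Motivation and Problem Formulation

A procedure returns a model $\tilde g$ and an error bound $R$. It is *honest* on a class $\mathcal G$ if

$$P_g(\|\tilde g-g\|\le R)\ge1-\delta\quad\text{for every }g\in\mathcal G.$$

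The class expresses prior knowledge. One would like honesty on a large class, together with a small $R$ when the plant happens to be simple.

Fix an experiment and a plant $g^\circ$. The *floor* at $g^\circ$ is the infimum of those $\varepsilon^2$ for which some procedure, honest on $g^\circ+\mathbb R^n$, satisfies $P_{g^\circ}(R\le\varepsilon)\ge1-\delta$. The procedure may depend on both $g^\circ$ and the experiment.

We say that the experiment *hides errors of size $\varepsilon$* at $g^\circ$ if there is a distribution $\pi$ on $\{\Delta\in\mathbb R^n:\|\Delta\|\ge\varepsilon\}$ such that

$$\mathrm{TV}(P_{g^\circ},P_\pi)\le\delta,\qquad P_\pi=\int P_{g^\circ+\Delta}\,d\pi(\Delta).$$

**Lemma III.1.** *In this situation, every procedure that is honest on a class containing $g^\circ$ and these alternatives satisfies $P_{g^\circ}(R\ge\varepsilon/2)\ge1-3\delta$. In particular, the floor is at least $\varepsilon^2/4$.*

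*Proof.* On the event $\{\|\tilde g-g^\circ\|\le R<\varepsilon/2\}$ the reported ball contains no alternative. This event therefore has probability at most $\delta$ under $P_\pi$, and at most $2\delta$ under $P_{g^\circ}$. Honesty at $g^\circ$ gives $P_{g^\circ}(R<\varepsilon/2)\le3\delta$. □

An experiment is *well conditioned* if, on every trajectory,

$$\kappa_1\rho^2T\,I\preceq V_T\preceq\kappa_2\rho^2T\,I.\tag{4}$$

This is the excitation assumption of [1] at order $n$, with constants that do not depend on $n$. For $n\ge C$ and $T\ge Cn^2$, the floors are as follows, up to constant factors.

| Experiment | Floor | Source |
|---|---|---|
| Worst well conditioned feedback | $\nu n$ | Theorem III.2, Proposition III.3 |
| Any fixed well conditioned input | $\nu\sqrt n$ | classical [7], [8] |
| Best randomized open loop input | $\nu\log^2n$ | Theorems IV.3, IV.4 |
| Best feedback | $\nu\log n$ | Theorems IV.3, IV.4 |

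### A. Feedback can conceal model error

**Theorem III.2.** *Let $n\ge C$ be odd, let $T\ge Cn^2$, and let $g^\circ$ be any impulse response. There is a deterministic feedback law, depending on $g^\circ,n,T,\sigma,\rho,\delta$, with the following properties.*

1. *It satisfies the energy constraint and (4) on every trajectory, with $\kappa_1,\kappa_2$ depending only on $\delta$.*
2. *It hides errors of size $\varepsilon$ at $g^\circ$, where $c\nu n\le\varepsilon^2\le C\nu n$. Every hidden error satisfies $\Delta_1=\max_i|\Delta_i|=\varepsilon$.*

Any input sequence produced by this law would have floor of order $\nu\sqrt n$ if it were replayed in open loop. The loss comes entirely from the way the input reacts to the noise.

*Proof.* Subtracting $g^\circ*u$ from the output, we may assume $g^\circ=0$. We take $\sigma=1$ and construct an input of energy at most $CT$. Rescaling the input and the alternatives then gives the general statement. Within this proof $c$ and $C$ are absolute. Two further constants, $K\ge1$ and $\kappa\le1/4$, will be chosen in terms of $\delta$. Put

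$$\eta=\frac1{32},\qquad J=\Big\lfloor \frac{T}{10n}\Big\rfloor\ge n,\qquad\gamma^2=\frac KJ.$$

Let $D\in\mathbb R^n$ have $D_1=D_n=1/2$ and all other entries zero, so that $\hat D(\omega)=\cos L\omega$. The alternatives are

$$\Delta_\theta=\gamma(D-\eta b_\theta),\qquad\theta\in[-1,1]^d.$$

Under $\pi$, the $\theta_k$ are independent standard Gaussians conditioned to lie in $[-1,1]$. By (1), $|\hat b_\theta|\le1$. Hence $|\hat\Delta_\theta|\le2\gamma$, and the alternatives have the stated form with $\varepsilon=\gamma/2$.

*Step 1: the zeros of the alternatives.* Index the $2L$ zeros of $\cos L\omega$ as $\omega^0_{\pm k}=\pm(k-\frac12)\pi/L$, for $1\le k\le L$. Let $N_k$ be the interval of radius $2\eta/L$ around $\omega_k^0$. Points in different intervals are at least $3/L$ apart modulo $2\pi$.

The function $f_\theta=\cos L\omega-\eta\hat b_\theta$ changes sign on $N_k$, since $\sin2\eta>\eta$. Bernstein's inequality gives $|f_\theta'|\ge L(\cos2\eta-\eta)\ge L/2$ there. So $f_\theta$ has a unique zero $\omega_k(\theta)$ in $N_k$, and $\omega_{-k}(\theta)=-\omega_k(\theta)$. Define

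$$Q_\theta(g)=\frac1{2L}\sum_k|\hat g(\omega_k(\theta))|^2.$$

Discrete orthogonality gives

$$Q_0(g)=(g_1-g_n)^2+\sum_{i=2}^{n-1}g_i^2.$$

Thus $Q_0(g)\le2\|g\|^2$, and $Q_0(h)\ge\|h\|^2$ when $h\perp D$. By Cauchy–Schwarz on each $N_k$,

$$\frac1{2L}\sum_k|\hat g(\omega_k(\theta))-\hat g(\omega_k^0)|^2\le\frac\eta{L^2}\int_{-\pi}^\pi|\hat g'|^2\le2\pi\eta\|g\|^2\le\frac{\|g\|^2}4.$$

It follows that $Q_\theta(g)\le4\|g\|^2$, and that $Q_\theta(h)\ge\|h\|^2/4$ for $h\perp D$. At the zeros $\hat D=\eta\hat b_\theta$, and $b_\theta\perp D$. Therefore

$$Q_\theta(aD+h)\ge\tfrac14\|h+a\eta b_\theta\|^2\qquad(a\in\mathbb R,\ h\perp D).\tag{5}$$

The derivative bound also gives $|\omega_k(\theta')-\omega_k(\theta)|\le(2\eta/L)\,|\hat b_{\theta'-\theta}(\omega_k(\theta))|$. Hence

$$\frac1{2L}\sum_k|\omega_k(\theta')-\omega_k(\theta)|^2\le\frac C{L^2}\|b_{\theta'-\theta}\|^2.\tag{6}$$

*Step 2: the feedback law.* Divide the first $5nJ$ samples into epochs $I_1,\dots,I_J$ of length $5n$. Let $\bar\theta_r\in[-1,1]^d$ be the posterior mean of $\theta$, under the prior $\pi$, given the outputs before epoch $r$. For $t\in I_r$ apply

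$$u_t=\frac1{\sqrt{2L}}\sum_ke^{j\psi_k(t)},\qquad\psi_k(t)=\psi_k(t-1)+\omega_k(\bar\theta_r),\qquad\psi_k(0)=0.$$

This recursively defines a real, causal input. For now, set $u_t=0$ after the last epoch. By (2), any $6n$ consecutive inputs have energy at most $Cn$.

*Step 3: the response during an epoch.* The last $4n$ outputs of an epoch involve only inputs from that epoch. Applying (2) to them gives

$$\sum_{t\in I_r}(g*u)_t^2\ge2n\,Q_{\bar\theta_r}(g).\tag{7}$$

We next bound the transient caused by retuning. Fix $r\ge2$ and let $t_0$ be the last time of $I_{r-1}$. Let $\omega_k^\lambda$ move linearly from $\omega_k(\bar\theta_{r-1})$ to $\omega_k(\bar\theta_r)$ as $\lambda$ runs over $[0,1]$, and let $\dot\omega_k$ be its total change. Define, for all integers $t$,

$$v_t=\frac1{\sqrt{2L}}\sum_ke^{j\psi_k(t_0)+j\omega_k(\bar\theta_r)(t-t_0)},$$

$$w_t=\frac{\chi_t}{\sqrt{2L}}\int_0^1\sum_kj\dot\omega_k\,e^{j\psi_k(t_0)+j\omega_k^\lambda(t-t_0)}\,d\lambda ,$$

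where $\chi_t=(n-|t-t_0+n|)_+$. This tent equals $t_0-t$ on $[t_0-n,t_0]$ and vanishes afterwards. Therefore $u=v+w$ on $[t_0-n,t_0+5n]$, which contains every input that affects the outputs in $I_r$.

By (2) and (6),

$$\|w\|^2\le Cn\|b_{\bar\theta_r-\bar\theta_{r-1}}\|^2.\tag{8}$$

The Fourier transform of $\chi$ has modulus at most $\min(n^2,\pi^2/\omega^2)$ on $[-\pi,\pi]$. Summing this over points separated by $3/L$ gives at most $Cn^2$. Since $|\dot\omega_k|\le4\eta/L$, the Fourier transform of $w$ is bounded by $C\sqrt n$. Together with (2) applied to $g*v$, this yields

$$\sum_{t\in I_r}(g*u)_t^2\le Cn\|g\|^2\qquad(r\ge2).\tag{9}$$

The first epoch and the $n$ samples after the last epoch contribute at most $Cn^2\|g\|^2$, by Cauchy–Schwarz. Thus $V_T\preceq CnJ\,I$.

*Step 4: the alternatives are hidden.* Condition on the outputs before epoch $r$, and let $s_\theta$ be the restriction of $\Delta_\theta*u$ to $I_r$. The bounds on $|\hat\Delta_\theta|$ and on the input energy give $\|s_\theta\|^2\le C\gamma^2n$. This is at most one when $T/n^2$ is large in terms of $K$.

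Under $P_\pi$ the outputs of the epoch are a posterior mixture of the laws $N(s_\theta,I)$. Under $P_0$ they are $N(0,I)$. Bounding KL by $\log(1+\chi^2)$, the conditional divergence is at most

$$\log E\,e^{\langle s_\theta,s_{\theta'}\rangle}\le E\langle s_\theta,s_{\theta'}\rangle+E\langle s_\theta,s_{\theta'}\rangle^2,$$

where $\theta,\theta'$ are independent draws from the posterior.

Write $s_\theta=\bar s+X(\theta-\bar\theta_r)$. The likelihood is log-concave in $\theta$, so the posterior covariance $\Sigma$ satisfies $\Sigma\preceq I$ by Brascamp–Lieb. The right side above is therefore

$$\|\bar s\|^2+\|\bar s\bar s^\top+X\Sigma X^\top\|_F^2\le3\|\bar s\|^2+2d\|X\|^4.$$

For $r\ge2$, (1) and (9) give $\|X\|^2\le C\gamma^2$. Every frequency of $v$ is a zero of $\hat\Delta_{\bar\theta_r}$, so $\Delta_{\bar\theta_r}*v=0$. Only $w$ contributes to $\bar s$, and (8) gives

$$\|\bar s\|^2\le C\gamma^2n\|b_{\bar\theta_r-\bar\theta_{r-1}}\|^2.$$

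Under $P_\pi$ the posterior means form a martingale in the cube. Its increments are orthogonal, so

$$\sum_rE\|b_{\bar\theta_r-\bar\theta_{r-1}}\|^2\le2d/L\le1.$$

By convexity of KL, the first epoch and the samples after the last epoch each contribute at most $C\gamma^2n$. The chain rule now gives

$$\mathrm{KL}(P_\pi\|P_0)\le C\gamma^2n+CJd\gamma^4\le CK^2n^2/T.\tag{10}$$

*Step 5: every direction is excited.* All expectations in this step are under the prior $\pi$. We show that the posterior mean moves a distance of order $\sqrt d$.

Call an epoch *early* if $r\le\lceil\kappa J\rceil$. The prior is centered and 1-sub-Gaussian. By the variational formula for KL, $E\|\bar\theta_r\|^2$ is at most twice the mutual information between $\theta$ and the preceding outputs. This information is at most the average divergence of their law from $P_0$, which is at most $C(r-1)\gamma^2n$. Hence in early epochs

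$$E\|\bar\theta_r\|^2\le C\kappa Kd.$$

Call an epoch *late* if $r>\lceil J/2\rceil$. The first $\lceil J/2\rceil$ epochs give the linear regression

$$y_t-\gamma(D*u)_t=-\gamma\eta(b_\theta*u)_t+e_t$$

for $\theta$. By (1), (5), (7) and the upper bound on $V_T$, its Gram matrix $W$ always satisfies $cKI\preceq W\preceq CKI$. The regressors are predictable, so least squares has mean squared error at most $(cK)^{-2}E\operatorname{tr}W$. The posterior mean does at least as well. Hence in late epochs

$$E\|\bar\theta_r-\theta\|^2\le Cd/K.$$

Let $\theta^-$ and $\theta^+$ be the averages of $\bar\theta_r$ over the early and late epochs. They obey the same respective bounds. Since $E\theta_k^2\ge1/4$, Hoeffding's inequality gives $\|\theta\|^2\ge d/8$ with probability at least $1-e^{-d/32}$. Choose $K$ large, then $\kappa$ small, and take $n$ large. By Markov's inequality, with probability at least $1-\delta/2$,

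$$\|\theta^+-\theta^-\|\ge\sqrt d/4,\qquad\text{and so}\qquad\|b_{\theta^+}-b_{\theta^-}\|\ge1/8.$$

On this event, take any $g=aD+h$ with $h\perp D$, and put $q_\pm=\|h+a\eta b_{\theta^\pm}\|$. Then $|a|\eta/8\le q_++q_-$ and $\|h\|\le q_-+|a|\eta$, so $\|g\|\le C(q_++q_-)$. By (5), (7) and convexity,

$$g^\top V_{5nJ}\,g\ge\tfrac12\kappa nJ(q_+^2+q_-^2)\ge c_0\kappa T\|g\|^2\tag{11}$$

for an absolute constant $c_0$.

*Step 6: a safeguard.* At time $5nJ\le T/2$ the controller checks whether $V_{5nJ}\succeq c_0\kappa T\,I$. If so, it applies zero input as before. Otherwise it applies a pulse of height $\sqrt n$ every $n$ samples. After $n$ samples the regressors then cycle through $\sqrt n$ times the coordinate vectors. In either case the energy is at most $CT$ and (4) holds.

The safeguard changes the law only on an event of $P_\pi$-probability at most $\delta/2$. By (10) and Pinsker's inequality, the modified law satisfies

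$$\mathrm{TV}(P_0,P_\pi)\le\delta/2+CKn/\sqrt T.$$

This is at most $\delta$ once $T/n^2$ is large enough. □

Since $\Delta_1=\varepsilon$, the theorem also shows that $g_1$ alone cannot be estimated uniformly to better than order $\sqrt{\nu n}$ under this law. Its accuracy in open loop is of order $\sqrt\nu$.

Both the size of the hidden error and the range $T\ge Cn^2$ are of the best possible order.

**Proposition III.3.** *Every experiment satisfying (4) has floor at most $C\nu\min(n,\sqrt T)$, where $C$ depends only on $\delta$ and $\kappa_1$.*

*Proof.* Take $g^\circ=0$. Least squares of order $n$ has mean squared error at most $\sigma^2E\operatorname{tr}V_T/(\kappa_1\rho^2T)^2\le\nu n/\kappa_1^2$. Markov's inequality gives the first bound.

For the second, take $\sigma=1$ and put $q=g^\top V_Tg$ and $S=\sum_t(g*u)_te_t$. Since $Ee^{-S/4-q/32}\le1$, we have $S\ge-q/8-C$ with probability at least $1-\delta/2$. Also $|\|e\|^2-T|\le C\sqrt T$ with probability at least $1-\delta/2$. On both events,

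$$\tfrac34\kappa_1\rho^2T\|g\|^2\le\tfrac34q\le\|y\|^2-T+C\sqrt T.$$

This defines an honest bound for the model $\tilde g=0$. When $g=0$, the right side is at most $C\sqrt T$ with probability at least $1-\delta$. □

We can now assess the use of an exponential prior, as in [1].

**Corollary III.4.** *Let $\mathcal G=\{g:|g_i|\le\alpha\beta^i\}$ with $0<\beta<1$, and suppose $|g_i^\circ|\le\alpha\beta^i/2$. For all large $T$ there is a feedback law, well conditioned at an order $n\sim\log T/(2\log(1/\beta))$, with two properties.*

1. *Least squares of order $n$ is honest on $\mathcal G$ with a deterministic bound $R^2=C_{\beta,\delta}\,\nu n$.*
2. *Every procedure honest on $\mathcal G$ has $R^2\ge c\nu n$ with probability at least $1-3\delta$ at $g^\circ$.*

*Proof.* Let $C_1$ be the constant in the bound $\varepsilon^2\le C_1\nu n$ of Theorem III.2. Take the largest odd $n$ with $\sqrt{C_1\nu n}\le\alpha\beta^n/2$. The hidden alternatives then lie in $\mathcal G$, and Lemma III.1 gives the second claim.

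By maximality of $n$, every $g\in\mathcal G$ has $\sum_{i>n}|g_i|\le C_{\beta,\delta}\sqrt{\nu n}$. By Young's inequality and (4), the tail changes the least squares estimate by at most $\kappa_1^{-1/2}\sum_{i>n}|g_i|$. The noise term was bounded in Proposition III.3. □

The conclusion holds even for $g^\circ=0$. It concerns what can be guaranteed: a selected model may be far more accurate than this, but no honest procedure can say so.

## IV. Model Selection With Designed Feedback

Suppose now that the experimenter chooses the feedback law. We first select an order and then measure the error of the selected model. The first stage uses a standard result.

**Theorem IV.1 (Birgé and Massart [20]).** *Let $Y_i=g_i+\tau\zeta_i$ for $1\le i\le n$, with independent standard Gaussian $\zeta_i$. Let $\hat m\in\{1,\dots,n\}$ minimize $2\tau^2m-\sum_{i\le m}Y_i^2$, and let $\tilde g$ be $Y$ truncated after $\hat m$ entries. Then, for an absolute constant $C$,*

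$$E\|\tilde g-g\|^2\le C\min_{1\le m\le n}\Big(\sum_{i>m}g_i^2+\tau^2m\Big).$$

The error of this model may be spread over all frequencies or concentrated in a few. A form of precision sampling [15] handles every case with one maximum.

**Lemma IV.2.** *Let $x\in\mathbb R^n$ and $\bar x^2=\|x\|^2/n$. Put $\lambda=1+\log(4/\delta)$ and $H=\lceil\log_2(\lambda n)\rceil$. For $0\le k\le H$, independently draw a list $S_k$ of $2^k$ independent uniform indices. Then*

$$M=\max_k\max_{i\in S_k}2^{-k/2}|x_i|$$

*satisfies $\bar x^2/\lambda\le M^2\le8\bar x^2/\delta$ with probability at least $1-\delta/2$.*

*Proof.* Assume $x\ne0$. Let $Y=x_i^2/\bar x^2$ for a uniform index $i$, so that $EY=1$ and $\lambda Y\le2^H$. For $y\ge0$,

$$y-1\le\sum_{k\ge0}2^k\mathbf 1\{2^k\le y\}\le2y.$$

Independence gives

$$P(M^2<\bar x^2/\lambda)\le\exp\Big(-\sum_k2^kP(\lambda Y\ge2^k)\Big)\le e^{1-\lambda}=\delta/4.$$

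A union bound gives $P(M^2>8\bar x^2/\delta)\le\sum_k2^kP(\delta Y/8\ge2^k)\le\delta/4$. □

**Theorem IV.3.** *Let $n\ge9$ be odd and $T\ge Cn\log n$. There is a randomized feedback experiment that returns a model $\tilde g$ of selected order and a bound $R$ such that, for every $g\in\mathbb R^n$, with probability at least $1-\delta$,*

$$\|\tilde g-g\|^2\le R^2\le C\min_{1\le m\le n}\Big(\sum_{i>m}g_i^2+\nu m\Big)+C\nu\log n.\tag{12}$$

*A randomized open loop experiment achieves the same bound with $\log^2n$ in place of $\log n$.*

*Proof.* First apply $\lfloor T/(2n)\rfloor$ pulses of height $\rho\sqrt n$, spaced $n$ samples apart, and average the responses. This uses at most half the energy and gives the observations of Theorem IV.1 with $\tau^2\le4\nu$. Let $\tilde g$ be the resulting model and put $\Delta=g-\tilde g$. With probability at least $1-\delta/4$, $\|\Delta\|^2$ is at most $C$ times the minimum in (12). We now condition on this stage.

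*Measurements.* Let $x\in\mathbb R^n$ list $\hat\Delta(0)$ and the real and imaginary parts of $\sqrt2\,\hat\Delta(2\pi k/n)$ for $1\le k\le L$. Then $\bar x=\|\Delta\|$.

A *round* applies two periods of an $n$-periodic multisine. During the second period, $y-\tilde g*u$ is the circular convolution of $\Delta$ with the input, plus white noise. A tone of nonzero frequency and amplitude $a$ uses energy $na^2$. It measures the two corresponding entries of $x$ with Gaussian errors of variance $4\sigma^2/(na^2)$. The constant tone is cheaper.

Thus one round can serve any list of requests for entries of $x$, with inverse variances at least $p_1,p_2,\dots$, using energy at most $4\sigma^2\sum_ip_i$. Requests at the same frequency share the strongest tone requested. We will not need independence between measurements in a round.

*Elimination.* Draw the lists of Lemma IV.2, and put $s^2=56(H+1)\nu$ and $A=8/\sqrt\delta$. We apply median elimination [16] to all lists in parallel. In round $r\le k$, measure each of the $2^{k-r+1}$ surviving entries of $S_k$ with variance at most $2^ks^2(2/3)^r$. Keep the half with the largest measured magnitudes.

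In a final round, measure the survivor of each list with variance at most $s^2$. Call the result $\tilde x_k$, and set $Z=\max_k2^{-k/2}|\tilde x_k|$.

Each list requests a total inverse variance of at most

$$s^{-2}\Big(1+2\sum_{r\ge1}(3/4)^r\Big)=7s^{-2}.$$

The energy used is therefore at most $\rho^2T/2$. The $H+1$ rounds take $2n(H+1)$ samples, which fit in the remaining time.

*Accuracy.* Condition on the lists, and scale all values and errors in $S_k$ by $2^{-k/2}$. Consider a list attaining $M$. By Chebyshev's inequality, a measurement in round $r$ has error exceeding $h_r=As(0.9)^r$ with probability at most $p_r=A^{-2}(200/243)^r$.

The largest surviving magnitude can drop by more than $2h_r$ only if its own measurement has such an error, or at least half of the measurements do. By Markov's inequality this has probability at most $3p_r$. Summing over rounds, the total drop is at most $18As$, except with probability $14/A^2$.

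The scaled variances in the final round sum to at most $2s^2$. So all final errors are at most $As$, except with probability $2/A^2$. Consequently, with probability at least $1-\delta/4$,

$$M-19As\le Z\le M+As.$$

Set $R=\sqrt\lambda\,(Z+19As)$. Lemma IV.2 gives $\|\Delta\|\le R\le C(\|\Delta\|+s)$. The failure probabilities sum to at most $\delta$, which proves (12).

*Open loop.* Take $s^2=8(H+1)^2\nu$ and measure every entry of every $S_k$ once, with variance at most $2^ks^2/(H+1)$. This input does not depend on the outputs and has energy at most $\rho^2T/2$. There are fewer than $2^{H+1}$ entries, so a Gaussian union bound makes all scaled errors at most $As$ with probability at least $1-\delta/4$. Let $Z$ be the largest scaled measured magnitude and conclude as before. □

### A. Optimality

**Theorem IV.4.** *Let $n\ge C$ be odd and let $g^\circ$ be any impulse response. Every experiment hides errors of size $c\sqrt{\nu\log n}$ at $g^\circ$. Every open loop experiment hides errors of size $c\sqrt\nu\,\log n$ there.*

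A general experiment need not be periodic and may react after every sample. The first lemma shows that it is still no more informative than observing separate frequency bands, with a comparable total budget. Take $g^\circ=0$ and $\sigma=1$, so that the energy is at most $1/\nu$.

**Lemma IV.5.** *Let $X_k(s)=\theta_ks+B_k(s)$ for $1\le k\le d$, with independent Brownian motions $B_k$. Any experiment on the plant $b_\theta$ can be simulated, without knowledge of $\theta$, from auxiliary randomness and the paths $X_k$ stopped at times $\tau_k$ with $\sum_k\tau_k\le C/\nu$. The likelihood ratio of these observations with respect to $\theta=0$ is*

$$\prod_k\exp\big(\theta_kX_k(\tau_k)-\theta_k^2\tau_k/2\big).$$

*Given the auxiliary randomness and the other paths, $\tau_k$ is a stopping time for $X_k$. For an open loop experiment, the $\tau_k$ are independent of the paths.*

*Proof.* Define $\xi_t\in\mathbb R^d$ by $\theta^\top\xi_t=(b_\theta*u)_t$, and put

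$$\tau_k(t)=\frac1{2\pi}\int_{-\pi}^\pi\phi_k(\omega)\max_{s<t}|U_s(\omega)|^2\,d\omega,\qquad\tau_k=\tau_k(T).$$

These clocks are nondecreasing and are known before $y_t$ is observed. By (1) and (3), $\sum_k\tau_k\le C/\nu$. Also $|\hat b_\theta|^2\le\sum_k\theta_k^2\phi_k$ by (1), so Parseval's identity gives

$$\sum_{s\le t}(\theta^\top\xi_s)^2\le\frac1{2\pi}\int|\hat b_\theta|^2|U_{t-1}|^2\le\sum_k\theta_k^2\tau_k(t).$$

Hence $\Gamma_t=\operatorname{diag}(\tau_k(t))-\sum_{s<t}\xi_s\xi_s^\top$ satisfies $\Gamma_t\succeq\xi_t\xi_t^\top$. Using the pseudoinverse, set $a_t=\Gamma_t^+\xi_t$. Then $\Gamma_ta_t=\xi_t$ and $a_t^\top\Gamma_ta_t\le1$.

With fresh standard Gaussians $\zeta_t$, define

$$Z_t=\big(X_k(\tau_k(t))\big)_k-\sum_{s<t}\xi_sy_s,\qquad y_t=a_t^\top Z_t+\sqrt{1-a_t^\top\Gamma_ta_t}\;\zeta_t,$$

and feed $y_t$ to the experiment.

We claim that $Z_t\sim N(\Gamma_t\theta,\Gamma_t)$, conditionally on the experiment's seed and $y_1,\dots,y_{t-1}$. This is trivial for $t=1$. If it holds at time $t$, then $y_t\sim N(\theta^\top\xi_t,1)$, as required. Moreover, $Z_t-\xi_ty_t$ is Gaussian and uncorrelated with $y_t$, with mean $(\Gamma_t-\xi_t\xi_t^\top)\theta$ and covariance $\Gamma_t-\xi_t\xi_t^\top$. Adding the fresh Brownian increments proves the claim at time $t+1$.

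At each step, the lengths of the new path segments are determined by what has already been revealed. Induction gives the stopping time property, and multiplying the conditional likelihood ratios gives the stated formula. In open loop the clocks depend only on the seed. □

The second lemma prevents a stopping rule from saving time by following only unusually large fluctuations.

**Lemma IV.6.** *For a standard Brownian motion $B$ and a bounded stopping time $\tau$,*

$$E\int_0^\tau e^{2|B_t|/\sqrt t}\,dt\le C\,E\tau,$$

*where $C$ is absolute.*

*Proof.* Put $z=B_t/\sqrt t$ and $Y_t=te^{z^2/4}$. By Itô's formula, the drift of $Y$ is

$$\Big(\frac54-\frac{z^2}8\Big)e^{z^2/4}\le C-e^{2|z|}.$$

For $t\ge t_0>0$, the process $Y_t+\int_{t_0}^t(e^{2|z|}-C)$ is therefore a local supermartingale. It is bounded below on bounded time intervals and has initial mean $\sqrt2\,t_0$, so it is a supermartingale. Stop it at $\max(\tau,t_0)$, use $Y\ge0$, and let $t_0\downarrow0$. □

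*Proof of Theorem IV.4.* Fix $a>0$. For $p\in[d^{-1/2},d^{-1/4}]$, let the $\theta_k$ independently equal $\mu=\sqrt{a/p}$ with probability $p$, and zero otherwise. We may assume $p\le1/2$.

Let $\mathcal K(p)$ be the divergence $\mathrm{KL}(P_0\|P_{\rm mixture})$ for the observations of Lemma IV.5. With $\Lambda_k(t)=e^{\mu B_k(t)-\mu^2t/2}$ and expectations under $\theta=0$,

$$\mathcal K(p)=-\sum_kE\log\big(1-p+p\Lambda_k(\tau_k)\big).$$

Consider one summand and drop its index. For any $h>0$, positivity of $\Lambda$ gives

$$-\log(1-p+p\Lambda(\tau))\le-\log(1-p+p\Lambda(\tau\wedge h))+2p\Lambda(h)\mathbf 1\{\tau>h\}.$$

We have $E\Lambda(\tau\wedge h)=1$, and $-\log(1+x)\le-x+x^2$ for $x\ge-1/2$. The summand is therefore at most

$$p^2E(\Lambda(\tau\wedge h)-1)^2+2pE[\Lambda(h)\mathbf 1\{\tau>h\}].\tag{13}$$

We integrate this against $dp/p$, a measure of total mass $\frac14\log d$.

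*General experiments.* Take $h=\mu^{-2}=p/a$. For $t\le h$ we have $\Lambda(t)\le e^{|B_t|/\sqrt t}$. By the Itô isometry and Lemma IV.6, the first term of (13) is at most $Cp^2\mu^2E\tau=Cpa\,E\tau$. Its integral is at most $Ca\,E\tau$. The integral of the second term is at most

$$2a\int_0^\infty E\big[e^{|B_h|/\sqrt h}\mathbf 1\{\tau>h\}\big]\,dh\le Ca\,E\tau.$$

Summing over $k$, we find a value of $p$ with

$$\mathcal K(p)\le\frac{Ca}{\nu\log d}.$$

*Open loop experiments.* Now $\tau$ is independent of $B$. Take $h=(p/a)\cdot\frac18\log d$. The first term of (13) equals $p^2E(e^{\mu^2(\tau\wedge h)}-1)$, which is at most $pa\,d^{1/8}E\tau$. Its integral is at most $ad^{-1/8}E\tau$. The second term equals $2pP(\tau>h)$, with integral at most $16aE\tau/\log d$. Hence some $p$ has

$$\mathcal K(p)\le\frac{Ca}{\nu\log^2d}.$$

Choose $a=c\nu\log d$ or $a=c\nu\log^2d$, respectively. By data processing and Pinsker's inequality, the total variation in the original experiment is at most $\delta/2$.

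Finally, Chebyshev's inequality gives $\|\theta\|^2\ge ad/2$ except with probability $4d^{-1/2}$. On that event $\|b_\theta\|^2\ge a/8$ by (1). For large $n$, conditioning the prior on this event changes the mixture by at most $\delta/2$ in total variation. □

### B. Infinite impulse responses

An experiment of length $T$ says nothing about lags beyond $T$, so some condition on the remote tail is unavoidable. Let $n\asymp\sqrt T$ be the largest odd integer allowed by Theorem III.2, and define

$$\mathcal G_T=\Big\{g:\sum_{i>n}|g_i|\le\frac\sigma{\rho T}\Big\}.$$

The first $n$ coefficients are unrestricted. Each exponentially stable plant belongs to $\mathcal G_T$ for all large $T$.

**Corollary IV.7.** *Fix $g^\circ$ with $|g_i^\circ|\le\alpha\beta^i$, where $0<\beta<1$. For all large $T$, the following statements hold at $g^\circ$ for procedures honest on $\mathcal G_T$.*

1. *A feedback experiment and a procedure that use neither $\alpha$ nor $\beta$ achieve $R^2\le C_{\beta,\delta}\,\nu\log T$ with probability at least $1-\delta$.*
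2. *Under any open loop experiment, every procedure has $R^2\ge c\nu\log^2T$ with probability at least $1-3\delta$.*
3. *Under some feedback law satisfying (4), every procedure has $R^2\ge c\nu\sqrt T$ with probability at least $1-3\delta$.*

*Proof.* By Young's inequality, truncating $g\in\mathcal G_T$ after lag $n$ changes its response to any admissible input by at most $\sigma/\sqrt T$ in norm. The divergence between the two data laws is therefore at most $1/(2T)$. Apply Theorem IV.3 at level $\delta/2$ and add $\sigma/(\rho T)$ to $R$. The result is honest on $\mathcal G_T$, and taking $m=\lceil\log T/\log(1/\beta)\rceil$ in (12) proves the first claim.

Since $g^\circ+\mathbb R^n\subset\mathcal G_T$, the other two claims follow from Lemma III.1 and Theorems IV.4 and III.2. □

The rate $\nu\log T$ is the one obtained by balancing $\alpha^2\beta^{2m}$ against $\nu m$ when $\alpha$ and $\beta$ are known. Designed feedback certifies this rate without that knowledge. No open loop experiment can do so while remaining honest on $\mathcal G_T$.

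## V. Conclusion

Persistence of excitation determines how well a model of full order can be estimated. In closed loop, it does not determine whether a smaller model can be validated. For $T\ge Cn^2$, one well conditioned feedback law makes validation as hard as estimating all $n$ coefficients, while designed feedback reduces its cost to that of about $\log n$ coefficients. Both rates are sharp, and neither occurs for well conditioned open loop inputs.

These results assume white Gaussian noise of known variance, and they constrain input energy rather than amplitude. The concealing law is a worst case construction and contains no independent dither. It remains to determine the floor when a fixed fraction of the input power is dither, when the noise spectrum is unknown, and under the worst feedback when $n$ is much larger than $\sqrt T$.
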